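# Generic low-tubal-rank tensor recovery under arbitrary missing patterns: a nearly sharp counting criterion for Fourier transforms of prime size

Claude

*Autonomous unpublished manuscript*

Internet traffic data are lost in structured ways, whereas recovery guarantees for the tensor T-product mostly assume random sampling. We ask which fixed sets of entries determine a generic tensor of size $n_1\times n_2\times N\times N$ and tubal rank $r$. For the discrete Fourier transform with $N$ prime, we show that the answer depends only on the fraction of each tube that is observed, up to a tolerance of $2\sqrt{n_1n_2/N}$. These fractions must dominate a convex combination of patterns that are finitely completable for $n_1\times n_2$ matrices of rank $r$. If they do so with the tolerance to spare, the completion is unique, wherever the observed entries lie. For third-order tensors of prime length, the tolerance is less than $n_1n_2$ entries per tube. We also treat sizes without small prime factors and correlated random losses, and we show that counts alone do not suffice for even sizes. The results concern uniqueness and the global minimizers of an SVD-free model. They do not provide an efficient recovery algorithm.

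**KEYWORDS:** Internet traffic data recovery, tensor completion, tubal rank, structured missing data, matrix completion matroid

## 1 Introduction

Traffic measurements rarely disappear independently. A faulty collector affects many flows at once, and a faulty link affects one flow many times. Zhang et al. [1] therefore proposed testing recovery methods on several structured loss scenarios.

Duan et al. [2] store the traffic as a tensor indexed by day, time of day, origin and destination. They apply the discrete Fourier transform (DFT) to the last two modes and fit a product $\mathcal U*_L\mathcal V$ of two thin tensors under the higher-order T-product [3, 4]. Their method performs well under four kinds of structured loss, on networks with 23 and 11 nodes. Their analysis shows that cluster points of the iteration are stationary. It leaves open whether the surviving entries determine the data.

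The standard guarantees for this product treat incoherent tensors under uniform random sampling [4–7]. With $J$ frontal slices, they require on the order of $r\max(n_1,n_2)J$ entries times logarithmic factors. A cross-shaped random design is analyzed in [8]. These results apply to convex programs or other practical methods, but they do not decide a given pattern or locate the boundary of recoverability. For matrices, the patterns that leave finitely many completions are the spanning sets of a matroid [9, 10]. Conditions on fixed patterns are also known for CP rank [11].

This raises the question of which missing patterns a low-tubal-rank model can repair. The transform couples all slices, so one would expect the answer to depend on how losses at different times are aligned. We show that, for large prime sizes, the alignment hardly matters.

Let $p_a$ be the fraction of origin–destination (OD) pairs observed at the time stamp $a\in[n_1]\times[n_2]$. For a set $S$ of time stamps, let $c(S)$ be the dimension of the family of rank-$r$ matrices that agree with a generic one outside $S$. Define the *margin*

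$$
\mu=\min_{S\neq\emptyset}\frac{\sum_{a\in S}p_a-c(S)}{|S|}.
$$

For the DFT on $N\times N$ pairs with $N$ prime, every pattern satisfies

$$
\begin{aligned}
\mu<0\quad&\Longrightarrow\quad\text{a generic tensor has infinitely many completions},\\
\mu\ge 2\sqrt{n_1n_2/N}\quad&\Longrightarrow\quad\text{a generic tensor has exactly one completion}.
\end{aligned}
$$

Completions are taken among tensors of tubal rank at most $r$. The condition $\mu\ge0$ says that $p$ dominates a convex combination of finitely completable matrix patterns. Without a transform, each OD pair needs a completable pattern of its own. With the transform, only the average pattern matters, up to the tolerance, and whole OD pairs may be absent. No incoherence or probability model is imposed on the data.

The main step deforms the tangent spaces of all slices into coordinate subspaces with nearly prescribed coordinate counts. The problem then separates into one question per tube. Such deformations are related to Draisma's tropical method for secant varieties [12], and our rounding argument is of Shapley–Folkman type [13]. The passage from tangent spaces to uniqueness follows ideas from global rigidity and tensor identifiability [14, 15]. An invariance argument related to that in Proposition 4 appears in [16]. For composite sizes we adapt the proof that symmetric codes achieve erasure capacity [17, 18].

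Section 2 collects notation and cited results. Section 3 introduces the criterion and proves that it is necessary. Section 4 proves sufficiency up to the stated tolerances. Section 5 treats the loss scenarios and the SVD-free model of [2], and Section 6 concludes.

## 2 Preliminary

Write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$ and $x(S)=\sum_{a\in S}x_a$. The indicator vector of $S$ is $\mathbf 1_S$, the projection onto the coordinates in $S$ is $P_S$, and $\mathbb C^S$ is the space of vectors supported on $S$. Logarithms are natural. A *$u$-random subset* contains each element independently with probability $u$.

Fix $1\le r<\min(n_1,n_2)$ and put

$$
E=[n_1]\times[n_2],\qquad G=\mathbb Z_{n_3}\times\cdots\times\mathbb Z_{n_d},\qquad J=|G|,\qquad \delta=\frac{r(n_1+n_2-r)}{n_1n_2}.
$$

A $d$-th order tensor $\mathcal X$ is an array on $E\times G$. Its *tube* at $a\in E$ is $\mathcal X(a,\cdot)$.

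A *transform* $L$ is either an invertible real $J\times J$ matrix or the unitary DFT on $G$. In the second case,

$$
(L^{-1})_{tk}=J^{-1/2}\chi_k(t),\qquad \chi_k(t)=\exp\Big(2\pi\mathrm i\sum_{j=3}^d k_jt_j/n_j\Big).
$$

Applying $L$ to every tube gives $\mathcal X_L$. We call the matrices $\mathcal X_L(\cdot,k)$, $k\in G$, the *slices* of $\mathcal X$.

**Definition 1** (T-product and tubal rank [3, 4]). The slices of $\mathcal U*_L\mathcal V$ are the products of the corresponding slices of $\mathcal U$ and $\mathcal V$. The tubal rank of a tensor is the largest rank of its slices.

**Definition 2** (Generic tensor). A property holds for a *generic* $\mathcal M$ if it holds for $\mathcal M=\mathcal U*_L\mathcal V$ whenever the real factors, of inner dimension $r$, lie outside the zero set of some nonzero polynomial.

Complex factors produce every $J$-tuple of matrices of rank at most $r$, and real factors are Zariski dense among complex ones. Hence any nonempty Zariski open condition on such tuples holds for a generic $\mathcal M$. We may therefore treat the slices as independent complex matrices, even for the DFT of real data.

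**Definition 3** (Matrix completion matroid [9, 10]). For $S\subseteq E$, let $\rho(S)$ be the dimension of the Zariski closure of $\{P_SX:X\in\mathbb C^{n_1\times n_2},\ \operatorname{rank}X\le r\}$.

The function $\rho$ is a matroid rank function, with $\rho(E)=r(n_1+n_2-r)$. A *basis* of $F\subseteq E$ is a set $B\subseteq F$ with $|B|=\rho(B)=\rho(F)$. The bases of $E$ are the minimal finitely completable matrix patterns. As in any matroid, pairwise distinct weights have a unique basis of maximum weight.

We use four published results.

**Lemma 1** (Edmonds [19]). For a matroid on $F$ with rank function $\rho$ and a vector $x\ge0$, the maximum of $y(F)$ over all $y\le x$ in the convex hull of the independent sets equals $\min_{S\subseteq F}\{x(S)+\rho(F\setminus S)\}$.

**Lemma 2** (Chebotarëv; see [20]). Every minor of a DFT matrix of prime order is nonzero.

**Lemma 3** (Russo and Talagrand; see [21]). Let $h(u)$ be the probability of a nontrivial increasing event for a $u$-random subset of a finite set, where $0<u<1$. Let $I_k(u)$ be the probability that the element $k$ is pivotal. For an absolute constant $c_0>0$,

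$$
h'(u)=\sum_kI_k(u)\ge c_0\,h(u)(1-h(u))\log\frac1{\max_kI_k(u)}.
$$

**Lemma 4** (Anderson and Farrell [22]). Let $W_J$ be unitary $J\times J$ matrices with all entries of modulus $J^{-1/2}$. Let $R$ and $A$ be independent $p$-random and $u$-random subsets, with $p,u$ fixed. Then $P_R$ and $W_JP_AW_J^*$ are asymptotically free as $J\to\infty$.

**Remark 1.** The product of free projections of traces $p$ and $u$ has spectral mass $\min(p,u)$ away from zero. Thus the submatrix $W_J[R,A]$ has expected rank at least $(\min(p,u)-o(1))J$. If $u\le p$, its kernel has expected dimension $o(J)$.

## 3 Model and criterion

### 3.1 Design of the model

To allow for time stamps at which nothing is recorded, we fix a set $F\subseteq E$ with $m=|F|\ge2$ and an observation pattern $\Omega\subseteq F\times G$. The main case is $F=E$. For $a\in F$ and $S\subseteq F$, define

$$
\Omega_a=\{t:(a,t)\in\Omega\},\qquad p_a=|\Omega_a|/J,\qquad c(S)=\rho(F)-\rho(F\setminus S),
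$$

and

$$
\mu(p)=\min_{\emptyset\ne S\subseteq F}\frac{p(S)-c(S)}{|S|}.\tag{1}
$$

Note that $\mu(p)\le1$.

**Definition 4.** The pattern $\Omega$ *determines* $F$ if, for generic $\mathcal M$, every tensor of tubal rank at most $r$ that agrees with $\mathcal M$ on $\Omega$ agrees with it on $F\times G$.

If $\Omega$ determines $F$, and the entries in $F$ determine a generic complex matrix of rank $r$, then the whole tensor is determined slice by slice.

Let $Q$ be the convex hull of the vectors $\mathbf 1_B$, over all bases $B$ of $F$. For $\varepsilon\ge0$,

$$
\mu(p)\ge\varepsilon\iff\text{there is }q\in Q\text{ with }q_a\le p_a-\varepsilon\text{ for all }a\in F.\tag{2}
$$

Indeed, every basis has at least $c(S)$ elements in $S$, which proves the implication from right to left. Conversely, if $\mu(p)\ge\varepsilon$, then $x=p-\varepsilon\mathbf 1_F$ is nonnegative and the minimum in Lemma 1 equals $\rho(F)$. The maximizer then lies in $Q$.

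When $F=E$, averaging a basis over row and column permutations gives $\delta\mathbf 1_E\in Q$. Together with the choice $S=E$ in (1), this yields

$$
\mu(\theta\mathbf 1_E)=\theta-\delta.\tag{3}
$$

### 3.2 Linearization and necessity of the criterion

Let $Y\subseteq\mathbb C^F$ be the Zariski closure of $\{P_FX:\operatorname{rank}X\le r\}$. It is an irreducible cone, and it is invariant under the *scalings* $y_{ij}\mapsto s_it_jy_{ij}$ with $s_i,t_j\ne0$.

Let $Y^\circ$ consist of the smooth points $y$ whose tangent space $T_y$ satisfies $\dim P_ST_y=\rho(S)$ for every $S\subseteq F$. This set is Zariski open, dense and invariant under scalings. For $y\in Y^\circ$,

$$
y\in T_y,\qquad \dim(T_y\cap\mathbb C^S)=c(S).\tag{4}
$$

Let $\pi:(\mathbb C^F)^G\to\mathbb C^\Omega$ apply $L^{-1}$ to every tube and keep the entries in $\Omega$. Its kernel is a direct sum over tubes:

$$
\mathcal N=\ker\pi=\bigoplus_{a\in F}\mathcal N^a,\qquad \mathcal N^a=\{v\in\mathbb C^G:L^{-1}v=0\text{ on }\Omega_a\}.\tag{5}
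$$

For $A\subseteq G$, put $\nu_a(A)=\dim(\mathcal N^a\cap\mathbb C^A)$. This is the dimension of the kernel of $L^{-1}[\Omega_a,A]$.

For $\mathbf y=(y_k)\in(Y^\circ)^G$ and $Z\subseteq G$, define

$$
\mathcal N_Z(\mathbf y)=\{\mathbf h\in\mathcal N:h_k\in T_{y_k}\text{ for all }k\notin Z\},\qquad f(Z)=\min_{\mathbf y}\dim\mathcal N_Z(\mathbf y).
$$

The space $\mathcal N_Z(\mathbf y)$ consists of the infinitesimal changes that the observations cannot detect when the slices in $Z$ are freed from the rank constraint. The minimum $f(Z)$ is attained on a dense Zariski open set, and $f$ is nondecreasing in $Z$.

**Theorem 1.** For every transform and every $S\subseteq F$,

$$
f(\emptyset)\ge J\,(c(S)-p(S)).
$$

If $f(\emptyset)>0$, and in particular if $\mu(p)<0$, then a generic $\mathcal M$ has infinitely many real completions of tubal rank at most $r$ that differ on $F\times G$.

*Proof:* The space $\bigoplus_k(T_{y_k}\cap\mathbb C^S)$ has dimension $Jc(S)$. Only the $Jp(S)$ observations in the tubes of $S$ constrain it. This proves the inequality.

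Consider the real polynomial maps that send $(\mathcal U,\mathcal V)$ to the restrictions of $\mathcal U*_L\mathcal V$ to $F\times G$ and to $\Omega$. Their generic Jacobian ranks are the same over $\mathbb R$ and $\mathbb C$, and equal $J\rho(F)$ and $J\rho(F)-f(\emptyset)$. By the constant rank theorem, near a generic point the fiber of the second map is a manifold on which the first map has rank $f(\emptyset)$. ∎

**Remark 2.** A positive margin is not always sufficient. Take $F=E$, the DFT, and $\Omega=E\times H$, where $H$ is a subgroup of prime index $N_0$. Some $k\ne0$ has $\chi_k=1$ on $H$, so slices $0$ and $k$ enter the observations only through their sum. Their tangent spaces share every matrix $uv^\top$ with $u$ in the column space of the first slice and $v^\top$ in the row space of the second. Hence $f(\emptyset)>0$, although $\mu=1/N_0-\delta$.

For every even $J$, half of each tube can therefore be insufficient, however small $\delta$ is. A criterion based on counts needs some hypothesis on the transform or the pattern.

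## 4 Uniqueness analysis

For $\alpha\in\mathbb R^{n_1}$ and $\beta\in\mathbb R^{n_2}$, write $\alpha\oplus\beta=(\alpha_i+\beta_j)_{(i,j)\in F}$. Given $w\in\mathbb R^F$, call $B$ a *$w$-basis* if it is the basis of maximum weight for some vector $w+\alpha\oplus\beta$ with pairwise distinct coordinates.

A *labeling* is a family $(B_k)_{k\in G}$ in which, for one common $w$, every $B_k$ is a $w$-basis or equals $F$. Associated with a labeling are the sets

$$
Z=\{k:B_k=F\},\qquad A_a=\{k:a\in B_k\}.
$$

The first proposition separates the tubes.

**Proposition 1.** Every labeling satisfies $f(Z)\le\sum_{a\in F}\nu_a(A_a)$.

*Proof:* Fix $y\in Y^\circ$ and put $T=T_y$. For $u\in\mathbb R^F$, let $\Delta_\tau(u)=\operatorname{diag}(e^{\tau u_a})$. The nonzero Plücker coordinates of $T$ are indexed by the bases of $F$, and $\Delta_\tau(u)$ multiplies the coordinate of $B$ by $e^{\tau u(B)}$. If $B$ is the unique basis of maximum $u$-weight, it follows that

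$$
\Delta_\tau(u)T\longrightarrow\mathbb C^B\qquad(\tau\to\infty)\tag{6}
$$

in the Grassmannian.

For $k\notin Z$, choose $g^k=\alpha^k\oplus\beta^k$ that exhibits $B_k$ as a $w$-basis, and set $y_k=\Delta_\tau(g^k)y$. This is a scaling, so $y_k\in Y^\circ$ and $T_{y_k}=\Delta_\tau(g^k)T$. For $k\in Z$, set $y_k=y$.

Now apply $\Delta_\tau(w)$ to all slices. This map need not preserve $Y$. However, it multiplies each tube by a constant, so it preserves $\mathcal N$ by (5). Therefore

$$
f(Z)\le\dim\mathcal N_Z(\mathbf y)=\dim\Big(\mathcal N\cap\Big(\bigoplus_{k\in Z}\mathbb C^F\oplus\bigoplus_{k\notin Z}\Delta_\tau(w+g^k)T\Big)\Big).
$$

The dimension of the intersection with a fixed subspace is upper semicontinuous. By (6), for large $\tau$ the right side is at most $\dim(\mathcal N\cap\bigoplus_k\mathbb C^{B_k})$. By (5), this equals $\sum_a\nu_a(A_a)$. ∎

Requiring a common $w$ restricts which bases can occur together. Nevertheless, these restricted families approximate every point of $Q$.

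**Proposition 2.** For every $q\in Q$ and integer $\ell\ge1$, there are $w\in\mathbb R^F$ and a list $B_1,\dots,B_\ell$ with the following properties. Apart from at most $m-1$ members, which equal $F$, the list consists of $w$-bases. The indicator vectors of these $w$-bases sum to at most $\ell q$ in each coordinate.

*Proof:* Choose vectors $g^l=\alpha^l\oplus\beta^l$, $l\in[\ell]$, such that all the numbers $\alpha_i^l,\beta_j^l$ are linearly independent over $\mathbb Q$. Consider the linear program

$$
\max\ \sum_{l=1}^\ell\langle g^l,x^l\rangle\qquad\text{s.t.}\quad x^l\in Q,\quad\sum_{l=1}^\ell x^l=\ell q.
$$

It is feasible and bounded. By linear programming duality, there are an optimal solution and a multiplier $w$ such that every $x^l$ maximizes $\langle w+g^l,x\rangle$ over $Q$.

Call $l$ *tied* if $w+g^l$ has two equal coordinates. For each tied $l$, select one such pair $\{a,b\}$, so that

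$$
g^l_a-g^l_b=w_b-w_a.\tag{7}
$$

The selected pairs are the edges of a multigraph on $F$. If it contained a cycle, including one of length two, summing (7) around the cycle would give zero on the right. Each term on the left is a nontrivial integer combination of the coordinates of $\alpha^l$ and $\beta^l$, and different edges have different $l$. This contradicts linear independence. The multigraph is therefore a forest, and at most $m-1$ indices are tied.

If $l$ is not tied, then $x^l=\mathbf 1_{B_l}$ for a $w$-basis $B_l$. Put $B_l=F$ for the tied indices. The bound on the sum follows because every $x^l$ is nonnegative. ∎

The next proposition passes from tangent spaces to global uniqueness.

**Proposition 3.** If $f(\{k\})=0$ for every $k\in G$, then $\Omega$ determines $F$.

*Proof:* Let $V=Y^G$, which is irreducible. Let $O\subseteq(Y^\circ)^G$ be the dense open set on which $\mathcal N_{\{k\}}(\mathbf y)=0$ for all $k$. For $\mathbf y\in O$, the map $\pi$ is injective on $T_{\mathbf y}=\bigoplus_kT_{y_k}$. Hence $W=\overline{\pi(V)}$ has the same dimension as $V$.

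Let $W'$ be the union of $\overline{\pi(V\setminus O)}$ and the singular locus of $W$. It has smaller dimension than $W$, so $O'=V\setminus\pi^{-1}(W')$ is nonempty and Zariski open.

Take $\mathbf y\in O'$ and $\mathbf y'\in V$ with $\pi\mathbf y'=\pi\mathbf y$. Both points lie in $O$, and their common image is a smooth point of $W$. Comparing dimensions gives

$$
\pi T_{\mathbf y'}=T_{\pi\mathbf y}W=\pi T_{\mathbf y}.
$$

Let $\mathbf v\in T_{\mathbf y'}$ be supported on a single slice $k$. There is $\mathbf h\in T_{\mathbf y}$ with $\pi\mathbf h=\pi\mathbf v$. Then $\mathbf h-\mathbf v\in\mathcal N_{\{k\}}(\mathbf y)=0$, so $\mathbf v\in T_{\mathbf y}$. Such vectors span $T_{\mathbf y'}$, whence $T_{\mathbf y'}\subseteq T_{\mathbf y}$.

By (4), both $\mathbf y$ and $\mathbf y'$ now lie in $T_{\mathbf y}$, where $\pi$ is injective. Thus $\mathbf y'=\mathbf y$. Finally, the slices of a generic $\mathcal M$, restricted to $F$, form a point of $O'$. ∎

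For the DFT, a bound on $f(Z)$ that is far from zero already gives this exact conclusion.

**Proposition 4.** Let $L$ be the DFT and $\mu(p)>0$. If $f(Z)<|Z|$ for some $Z\subseteq G$, then $f(\{k\})=0$ for every $k\in G$.

*Proof:* Translating the frequency index multiplies each inverse-transformed tube by a character. It therefore preserves $\mathcal N$, so $f(\{k\})$ does not depend on $k$. Choose $\mathbf y$ at which all the minima defining $f$ are attained.

Suppose that $f(\{k\})>f(\emptyset)$. For each $k\in Z$, choose $\mathbf h^k\in\mathcal N_{\{k\}}(\mathbf y)\setminus\mathcal N_\emptyset(\mathbf y)$. Modulo the tangent spaces, $\mathbf h^k$ is nonzero exactly in slice $k$. These are $|Z|$ independent vectors of $\mathcal N_Z(\mathbf y)$, which is a contradiction. Consequently,

$$
\mathcal N_{\{k\}}(\mathbf y)=\mathcal N_\emptyset(\mathbf y)\qquad\text{for all }k.\tag{8}
$$

Let $U_k$ be the projection of $\mathcal N_{\{k\}}(\mathbf y)$ to slice $k$. By (8), $U_k\subseteq T_{y_k}$. But $U_k$ does not depend on $y_k$, and (8) persists as $y_k$ ranges over a dense open subset of $Y^\circ$. Since containment is a closed condition,

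$$
U_k\subseteq T_*:=\bigcap_{y\in Y^\circ}T_y.
$$

The space $T_*$ is invariant under scalings. These act on the coordinates by the pairwise distinct characters $s_it_j$, so $T_*$ is spanned by coordinate vectors. If it contained the vector of coordinate $a$, then (4) would give $c(\{a\})=1\ge p_a$, contrary to $\mu(p)>0$.

Hence every $U_k$ is zero. It follows that $\mathcal N_\emptyset(\mathbf y)=0$, and (8) finishes the proof. ∎

We can now prove the main result.

**Theorem 2.** Let $\Omega\subseteq F\times G$ be arbitrary, and let $L$ and $\varepsilon$ be as in one of the following cases.

**(a)** Every minor of $L$ is nonzero, and

$$
\varepsilon=\frac1J\min\Big\{m-1,\ 2+\sqrt{\tfrac12J\log m}\Big\}.
$$

This includes the DFT of prime length and almost every real orthogonal $J\times J$ matrix.

**(b)** $L$ is the DFT, $n_3=\dots=n_d=N$ is prime, and $\varepsilon=2\sqrt{m/N}$.

**(c)** $L$ is the DFT, $N_0$ is the least prime factor of $J$, and $\varepsilon=C\log m/\log N_0$, where $C$ is a sufficiently large absolute constant.

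If $\mu(p)\ge\varepsilon$, then $f(\emptyset)=0$ and $\Omega$ determines $F$.

*Proof:* We have $0<\varepsilon\le1$. By (2), choose $q\in Q$ with $q_a\le p_a-\varepsilon$. By Proposition 3 and monotonicity, it suffices to show that $f(\{k\})=0$ for all $k$.

*Case (a).* By Jacobi's identity, every minor of $L^{-1}$ is also nonzero. Thus $\nu_a(A)=0$ whenever $|A|\le Jp_a$. Fix $k$. By Proposition 1, we only need a labeling with $k\in Z$ and $|A_a|\le J(q_a+\varepsilon)$ for all $a$.

For the first bound, apply Proposition 2 with $\ell=J$. If no member of the list equals $F$, replace one by $F$. Assign the list to $G$ so that $B_k=F$. Then $|A_a|\le Jq_a+m-1$.

For the second bound, take $\ell=2Jm$ and draw the $J$ labels independently and uniformly from the list. Then $\mathbb E|A_a|\le Jq_a+\frac12$. By Hoeffding's inequality, $|A_a|$ exceeds its mean by more than $\frac12+\sqrt{\frac12J\log m}$ with probability less than $1/m$. Some outcome avoids this event for every $a$. Replacing $B_k$ by $F$ adds at most one element to each $A_a$, which gives the required bound.

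In the other two cases, Propositions 1 and 4 reduce the task to finding a labeling with

$$
\sum_{a\in F}\nu_a(A_a)<|Z|.\tag{9}
$$

*Case (b).* Put $R=\sqrt{mN}$, $z=\lceil R\rceil$ and $s=2R-z$. From $\varepsilon N=2R\le N$ we obtain $R\ge2m$. Hence $m-1\le z\le N$ and $s\ge R/2$.

Apply Proposition 2 with $\ell=N$, and index the list as $(B'_l)_{l\in\mathbb Z_N}$. Replace further members by $F$ until exactly $z$ equal $F$. The sets $A'_a=\{l:a\in B'_l\}$ satisfy

$$
|A'_a|\le Nq_a+z\le Np_a-s.
$$

For a nonzero direction $v\in G$, define the labeling $B_k=B'_{k\cdot v}$. Then $|Z|=zJ/N$.

The group $G$ is partitioned into $J/N$ lines $\Lambda=t+\mathbb Z_Nv$. A function with frequencies in $A_a$ restricts on each line to a function on $\mathbb Z_N$ with frequencies in $A'_a$. By Lemma 2, the functions of the latter kind that vanish on $\Omega_a\cap\Lambda$ form a space of dimension $(|A'_a|-|\Omega_a\cap\Lambda|)_+$. Therefore

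$$
\nu_a(A_a)\le\sum_\Lambda\big(Np_a-|\Omega_a\cap\Lambda|-s\big)_+.\tag{10}
$$

Choose $t$ and $v\ne0$ uniformly at random. For $j\ne j'$, the pair $(t+jv,t+j'v)$ is uniform among pairs of distinct points of $G$. Thus $|\Omega_a\cap\Lambda|$ has mean $Np_a$ and variance at most $Np_a(1-p_a)\le N/4$. Using $(x-s)_+\le x^2/(4s)$ in (10), we get

$$
\mathbb E_v\sum_a\nu_a(A_a)\le m\cdot\frac JN\cdot\frac N{16s}<\frac{zJ}N,
$$

because $sz\ge R^2/2=mN/2$. Some direction therefore satisfies (9).

*Case (c).* We may assume $N_0\ge3$, since otherwise $\varepsilon>1$. Take a list from Proposition 2 with $\ell\ge4m/\varepsilon$. Independently for each $k$, let $B_k=F$ with probability $\varepsilon/2$, and otherwise draw $B_k$ uniformly from the list. Each $A_a$ is then a $u_a$-random subset, and

$$
u_a\le q_a+\tfrac34\varepsilon\le p_a-\tfrac14\varepsilon,\qquad \mathbb E|Z|\ge\tfrac12\varepsilon J.\tag{11}
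$$

Fix $a$. If $p_a=1$, then $\nu_a=0$, so assume $0<p_a<1$. Consider the columns of $(\chi_k(t))_{t\in\Omega_a,\,k\in G}$. Let $h(u)$ be the probability that column $0$ lies in the span of a $u$-random subset of the other columns. By translation, the corresponding probability is the same for every column. In particular, $h(0)=0$ and $h(1)=1$.

Adding a column increases the dimension of the kernel exactly when that column is already spanned. Differentiating in $u$ shows that a $u$-random set $A$ satisfies

$$
\mathbb E\nu_a(A)=J\int_0^uh(x)\,dx.\tag{12}
$$

Since $\nu_a(G)=J(1-p_a)$, it follows that $\int_0^1(1-h)=p_a$.

For $g$ coprime to $J$, the automorphism $\zeta\mapsto\zeta^g$ of the $J$-th cyclotomic field sends column $k$ to column $gk$ and preserves linear dependence. The pivotal probabilities are therefore constant on the orbits of these multiplications. A nonzero element of order $o$ has an orbit of size $\varphi(o)\ge N_0-1$, where $\varphi$ is Euler's function. Hence $\max_kI_k\le h'/(N_0-1)$.

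If $h'\le\sqrt{N_0-1}$, Lemma 3 gives $h'\ge\frac{c_0}2h(1-h)\log(N_0-1)$. Otherwise $h'\ge\log(N_0-1)$. In both cases,

$$
h'\ge b\,h(1-h),\qquad b=c_1\log N_0,
$$

for an absolute constant $c_1>0$.

Define $u_*$ by $h(u_*)=\frac12$. Integrating the derivative of $\log(h/(1-h))$ gives

$$
h(u)\le e^{-b(u_*-u)}\quad(u\le u_*),\qquad 1-h(u)\le e^{-b(u-u_*)}\quad(u\ge u_*).
$$

The second bound implies $p_a\le u_*+1/b$. Choose $C$ so that $b\varepsilon\ge4(1+\log m)$. Then (11) gives $b(u_*-u_a)\ge\log m$. The first bound and (12) now yield $\mathbb E\nu_a(A_a)\le J/(bm)$. Consequently,

$$
\mathbb E\sum_a\nu_a(A_a)\le J/b<\varepsilon J/2\le\mathbb E|Z|,
$$

and some labeling satisfies (9). ∎

If the losses within each tube are random, no condition on the sizes is needed.

**Theorem 3.** Fix $n_1,n_2,r,F$ and $\bar p\in[0,1]^F$. Let $L$ be the DFT on any groups $G$ with $J\to\infty$. Suppose that each $\Omega_a$ is a $\bar p_a$-random subset, with arbitrary dependence between different tubes. The probability that $\Omega$ determines $F$ tends to one if $\mu(\bar p)>0$, and to zero if $\mu(\bar p)<0$.

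*Proof:* The observed fractions converge to $\bar p$ in probability, so their margin converges to $\mu(\bar p)$. If this limit is negative, apply Theorem 1.

Otherwise put $\varepsilon=\mu(\bar p)>0$. Construct the random labeling of case (c) from $\bar p$, independently of $\Omega$. The numbers $u_a\le\bar p_a$ do not depend on $J$, so Remark 1 gives $\mathbb E\sum_a\nu_a(A_a)=o(J)$. This uses only the law of each tube separately. Also $|Z|>\varepsilon J/4$ with probability tending to one. Thus (9) holds with probability tending to one, and Propositions 1, 4 and 3 apply. ∎

**Remark 3.** The value $\rho(S)$ is the rank of the Jacobian of $(U,V)\mapsto P_S(UV)$ at a random point, and $S\mapsto p(S)-c(S)-\varepsilon|S|$ is submodular. For rational $\varepsilon$, the condition $\mu(p)\ge\varepsilon$ can therefore be tested in randomized polynomial time by submodular minimization [23] on $m$ elements.

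## 5 Applications to traffic data

Throughout this section $F=E$, so $m=n_1n_2$. We first evaluate the margin for the four scenarios used in [1, 2].

- **ElemRandLoss.** A fraction $x$ of the OD pairs each lose an independent, uniformly chosen fraction $y$ of their time stamps. The margin is 1-Lipschitz in the maximum norm. By (3) and Hoeffding's inequality, with probability at least $1-\eta$ it is within $\sqrt{\log(2m/\eta)/(2J)}$ of $1-xy-\delta$. The boundary is thus the count of degrees of freedom.

- **TimeRandLoss.** At each time stamp in a nonempty set $W$, a fraction $\theta$ of the OD pairs survives. Nothing else is lost. The critical fraction is
$$
\theta_W=\max_{\emptyset\ne S\subseteq W}c(S)/|S|.
$$
If $\theta<\theta_W$, the margin is negative. At $\theta=\theta_W$ it is nonnegative, since $c(S)\le c(S\cap W)+|S\setminus W|$. It is concave in $\theta$ and equals $1-\delta$ at $\theta=1$. Hence $\mu\ge(1-\delta)(\theta-\theta_W)$ for $\theta\ge\theta_W$.

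- **ElemSyncLoss.** A fraction $1-\theta$ of the OD pairs lose one common set $W$ of time stamps. The counts equal those in the previous scenario, so the margin is the same. Under the hypotheses of Theorem 2, synchronization can affect uniqueness only when $0\le\mu<\varepsilon$.

- **RowRandLoss.** Some time of day $j$ is lost for all days and all OD pairs. The set $S=[n_1]\times\{j\}$ has $p(S)=0$ and $c(S)=r$. No transform gives uniqueness, so further information, such as temporal smoothness, is indispensable.

The margin is also explicit when the observed fraction depends only on the time of day. Order these fractions as $p_1\le\dots\le p_{n_2}$. Then

$$
\mu=\min_{1\le l\le n_2}\frac{n_1(p_1+\dots+p_l)-rl-(n_1-r)(l+r-n_2)_+}{n_1l}.
$$

To see this, note that the minimizers of the submodular function $p(S)-c(S)-\mu|S|$ are closed under unions. The largest one is nonempty and invariant under permutations of the days, so it consists of whole columns. The formula follows because $j$ whole columns have rank $n_1j$ for $j\le r$, and $r(n_1+j-r)$ for $j\ge r$.

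When uniqueness fails, the counts also estimate how much ambiguity remains.

**Corollary 1.** Let $L$ and $\varepsilon\le1-\delta$ be as in Theorem 2. For an arbitrary pattern, put $\Gamma=\max_{S\subseteq E}(c(S)-p(S))$. The real completions of tubal rank at most $r$ near a generic $\mathcal M$ form a manifold of dimension $f(\emptyset)$, and

$$
J\Gamma\le f(\emptyset)\le J\Gamma+m\Big(1+\frac{\varepsilon J}{1-\delta}\Big).
$$

*Proof:* The manifold statement follows from the constant rank theorem, and the lower bound is Theorem 1.

Lemma 1 gives $y\le p$ in the convex hull of the independent sets with $y(E)=\rho(E)-\Gamma$. Extending each independent set to a basis gives $q\in Q$ with $q\ge y$. Thus $\sum_a(q_a-p_a)_+\le\Gamma$.

Put $\kappa=\varepsilon/(1-\delta)$ and $p'=(1-\kappa)q+\kappa\mathbf 1_E$. Then $p'_a\le1$, and concavity gives $\mu(p')\ge\kappa(1-\delta)=\varepsilon$. Raising every observed fraction to at least $p'_a$ takes at most $J\Gamma+m(1+\kappa J)$ additional entries. By Theorem 2, the enlarged pattern has $f(\emptyset)=0$. Each added entry lowers $f(\emptyset)$ by at most one. ∎

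Finally, consider the SVD-free model of [2], with real factors of inner dimension $r$:

$$
\begin{aligned}
\min_{\mathcal X,\mathcal U,\mathcal V}\quad&\tfrac12\big(\|\mathcal U\|_F^2+\|\mathcal V\|_F^2\big)+\tfrac\lambda2\|\mathcal X-\mathcal U*_L\mathcal V\|_F^2+\Phi(\mathcal X)\\
\text{s.t.}\quad&P_\Omega\mathcal X=P_\Omega\mathcal M.
\end{aligned}\tag{13}
$$

Here $\|\cdot\|_F$ is the Frobenius norm, and $\Phi$ is any fixed nonnegative quadratic form. This covers the two difference penalties and the ridge term in [2].

**Corollary 2.** Let $L$ be unitary and let the hypotheses of Theorem 2 hold. For generic $\mathcal M$, all global minimizers of (13) satisfy $\|\mathcal X-\mathcal M\|_F=O(1/\lambda)$ as $\lambda\to\infty$. The constant depends on $\mathcal M,\Omega,L$ and $\Phi$.

*Proof:* Put $\mathcal Y=\mathcal U*_L\mathcal V$, and let $\|\cdot\|_*$ be the sum of the nuclear norms of the slices. The factor penalty is at least $\|\mathcal Y\|_*$ [2, Theorem 1]. Balanced singular value factorizations give real factors of $\mathcal M$ with penalty $\|\mathcal M\|_*$, provided that conjugate factors are used for conjugate slices. Comparing with this feasible point,

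$$
\|\mathcal Y\|_*+\tfrac\lambda2\|\mathcal X-\mathcal Y\|_F^2+\Phi(\mathcal X)\le\|\mathcal M\|_*+\Phi(\mathcal M).\tag{14}
$$

Thus $\mathcal Y$ is bounded and $\mathcal X-\mathcal Y\to0$. Every cluster point has tubal rank at most $r$ and agrees with $\mathcal M$ on $\Omega$, so it equals $\mathcal M$.

Near $\mathcal M$, the tensors of tubal rank at most $r$ form a manifold. Since $f(\emptyset)=0$, the map $P_\Omega$ is an immersion there. For large $\lambda$ it follows that

$$
\|\mathcal Y-\mathcal M\|_F\le C_1\|P_\Omega(\mathcal Y-\mathcal M)\|_F\le C_1\|\mathcal Y-\mathcal X\|_F.
$$

Both $\|\cdot\|_*$ and $\Phi$ are locally Lipschitz, so (14) gives $\lambda\|\mathcal X-\mathcal Y\|_F^2\le C_2\|\mathcal X-\mathcal Y\|_F$. The claim follows. ∎

**Remark 4.** The tolerance in Theorem 2(b) is informative only when $N$ is large compared with $n_1n_2$. For the $7\times96\times23\times23$ tensor in [2] it exceeds one, so at that size only the necessary condition applies to the two-dimensional DFT. If a single generic orthogonal transform is applied to all 529 OD pairs instead, case (a) gives a tolerance below $0.083$.

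## 6 Conclusion

For fixed slice dimensions and Fourier transforms whose sizes have no small prime factor, generic completion at a given tubal rank is governed by the number of observations in each tube. The boundary is set by the convex hull of the finitely completable matrix patterns, with a tolerance that vanishes as the least prime factor grows. The same boundary holds asymptotically for all sizes when the losses within each tube are independent with a fixed rate. No real invertible transform can succeed below it.

We have not settled patterns whose margin lies between zero and the tolerance, and we give no uniform bound on the sensitivity to noise. It also remains open whether the dependence on $m$ in Theorem 2(b) can be made logarithmic, and whether an efficient algorithm can reach the boundary for every pattern.
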